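# Inertia versus error tolerance in the hybrid projection-proximal method: sharp conditions under an error bound or small regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid inertial projection-proximal method uses inertial parameters in $[0,\alpha]$ and a relative error tolerance $\sigma<1$. For $1/3<\alpha<1$ its convergence is known under a summability condition on the iterates. We determine how much inertia a given tolerance permits without that condition. Consider the maximal monotone operators satisfying a global error bound with constant $\kappa$, on a Hilbert space of dimension at least two, and let the regularization parameters be at most $\bar\mu$. For $1/3<\alpha<1$, the method converges for all these operators and all admissible errors and parameters if and only if

$$\sigma\sqrt{\alpha(2+3\alpha)}+\kappa\bar\mu\sqrt{(1+\alpha)(3\alpha-1)}<1 .$$

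The solution need not be unique, and the inertial parameters need not be monotone. Convergence is strong and linear. Our convergence factor is optimal for unique solutions, and also for general solution sets outside a specified range of small $\sigma$ and $\kappa\bar\mu$. Without an error bound, but with regularization that is small enough in terms of the operator and the current point, the stability boundary is $\sigma^2\alpha(2+3\alpha)=1$. In dimension at least two, this curve is the same for every operator with a nonempty bounded solution set.

**Mathematics Subject Classification:** Primary, 47H05, 65K10; Secondary, 49J53, 90C25.

**Key words:** Maximal monotone operators, Hybrid projection-proximal method, Inertial proximal method, Relative errors, Error bound, Linear convergence.

## 1. Introduction and Preliminaries

Convex minimization problems, saddle point problems and monotone variational inequalities all amount to finding a zero of a maximal monotone operator. The proximal point algorithm [13] replaces this task by a sequence of regularized subproblems. In practice the subproblems are solved approximately, and an extrapolation step is often inserted between them. This paper studies how these two modifications restrict each other.

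We first fix notation and recall some facts from [4]. Let $\mathcal H$ be a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $A$ be a maximal monotone operator on $\mathcal H$, with resolvents $J^A_\lambda=(I+\lambda A)^{-1}$. The problem is to

$$\text{find } x\in\mathcal H \text{ such that } 0\in A(x). \tag{1.1}$$

Its solution set $S$ is closed and convex, and is assumed nonempty throughout. We write $P_S$ for the projection onto $S$ and $d_S$ for the distance to $S$. If $v_k\in A(y_k)$, $y_k\rightharpoonup y$ and $v_k\to0$, then $y\in S$. For each $w\in\mathcal H$, $J_\lambda^Aw\to P_Sw$ strongly as $\lambda\to+\infty$.

Solodov and Svaiter [14] showed that a fixed relative error in the subproblems is acceptable if each step ends with a projection onto a separating hyperplane. Alvarez and Attouch [2] introduced the inertial proximal method for (1.1). Moudafi [11] combined the two as follows; see also Alvarez [1].

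**Algorithm 1.1.** *Fix $x_0,x_1\in\mathcal H$ and $\sigma\in[0,1[$. For $n\ge1$, choose $\alpha_n\geq0$ and $\mu_n>0$, put $z_n=x_n+\alpha_n(x_n-x_{n-1})$, and find $y_n$ and $v_n\in A(y_n)$ with*

$$\|v_n+\mu_n(y_n-z_n)\|\le\sigma\max\{\|v_n\|,\mu_n\|y_n-z_n\|\}. \tag{1.2}$$

*If $v_n=0$, stop. If not, set*

$$x_{n+1}=z_n-\frac{\langle v_n,z_n-y_n\rangle}{\|v_n\|^2}\,v_n. \tag{1.3}$$

By (1.2), $v_n=0$ is equivalent to $y_n=z_n$, so the algorithm stops only at a solution. We call an infinite sequence generated by it a *run*.

Suppose that $\mu_n\le\bar\mu$ and $\alpha_n\le\alpha<1$. The main theorem of [11] states that a run converges weakly to a solution provided that

$$\sum_{n\ge1}\alpha_n\|x_n-x_{n-1}\|^2<+\infty. \tag{1.4}$$

This condition holds automatically when $\{\alpha_n\}$ is nondecreasing and $\alpha<1/3$; see [1, 2, 3]. None of these hypotheses involves $\sigma$, and [3] points out that the inertia can be chosen independently of the tolerance. We ask whether this independence survives beyond $1/3$:

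*For which pairs $(\alpha,\sigma)$ can (1.4) be dispensed with by taking the regularization small, and how small must it be?*

We first answer under the error bound of Luque [8]: for some $\kappa>0$ and $\delta\in\,]0,+\infty]$,

$$d_S(y)\le\kappa\|v\|\quad\text{whenever } v\in A(y) \text{ and } \|v\|\le\delta. \tag{1.5}$$

The bound is called global if $\delta=+\infty$. Strongly monotone operators satisfy a global bound. Solvable monotone affine variational inequalities over polyhedra in finite dimension satisfy (1.5) for some $\kappa$ and $\delta$, by [12]. For $1/3<\alpha<1$, the answer is

$$\sigma\sqrt{\alpha(2+3\alpha)}+\kappa\bar\mu\sqrt{(1+\alpha)(3\alpha-1)}<1. \tag{1.6}$$

Theorem 2.3 derives linear convergence from (1.5) and (1.6). If $\delta$ is finite, it also requires $\bar\mu$ to be small in terms of the starting points. Theorem 3.1 shows that (1.6) cannot be weakened.

Letting $\bar\mu\to0$ in (1.6) suggests the condition

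$$\sigma^2\alpha(2+3\alpha)<1. \tag{1.7}$$

We prove that (1.7) suffices with no error bound, if each $\mu_n$ is small enough in terms of $A$ and $z_n$ (Theorem 2.5). If the left side of (1.7) exceeds $1$ and $\dim\mathcal H\ge2$, then *every* operator with a bounded solution set has unbounded runs, however small the $\mu_n$ are required to be (Theorem 3.2).

The closest earlier results are the following. Without inertia, linear convergence is proved in [8, 13] for exact steps, and in [14] for hybrid steps and a unique solution. Optimal factors for exact relaxed steps are found in [6, 15]. Maulén, Fierro and Peypouquet [10] obtain linear rates for inertial iterations of quasi-contractive maps, which have a unique fixed point, with nondecreasing inertia. Cortild and Peypouquet [5] test parameter conditions on planar rotations, as we do in Theorem 3.1. Marcavillaca and Roldán [9] obtain rates for continuous inertial dynamics under metric subregularity.

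Like [9], we use a quadratic energy minimized over $S$. Its coefficients come from combining quadratic inequalities in the manner of [7]. We also move the reference point by convex combinations, a device used for subgradient methods in [16]. To our knowledge, conditions (1.6) and (1.7) and the convergence factor below are new.

## 2. Convergence Analysis

The function $t\mapsto t-\sigma\sqrt{1+t^2}$ increases from $-\sigma$ to $+\infty$ on $[0,+\infty[$. For $\chi\ge0$, let $T(\chi)$ be the point where it takes the value $\chi$. Explicitly,

$$T(\chi)=\frac{\chi+\sigma\sqrt{1-\sigma^2+\chi^2}}{1-\sigma^2},\qquad \tau_0:=T(0)=\frac{\sigma}{\sqrt{1-\sigma^2}} .$$

The first lemma describes a single step.

**Lemma 2.1.** *Let $z,y\in\mathcal H$, $\mu>0$ and $v\in A(y)\setminus\{0\}$ satisfy (1.2). Let $x^+$ be given by (1.3), and put $g=z-x^+$. Then*

$$\langle g,x^+-s\rangle\ge0\quad\text{for all } s\in S, \tag{2.1}$$

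*and consequently*

$$d_S(x^+)^2+\|g\|^2\le d_S(z)^2. \tag{2.2}$$

*Moreover,*

$$(1-\sigma)\|v\|\le\mu\|g\|,\qquad \sqrt{1-\sigma^2}\,\|z-y\|\le\|g\|. \tag{2.3}$$

*If in addition $\mu\,d_S(y)\le\chi\|v\|$, then for every $\tau\ge T(\chi)$,*

$$d_S(x^+)\le\tau\|g\|. \tag{2.4}$$

*Proof.* Write $\mu(z-y)=\xi v+w$ with $w\perp v$ and $\|w\|=\omega\|v\|$. Then $g=\xi v/\mu$ and $x^+-y=w/\mu$. Criterion (1.2) becomes

$$(\xi-1)^2+\omega^2\le\sigma^2\max\{1,\xi^2+\omega^2\}.$$

Hence $(\xi,\omega)$ lies in the disc with center $(c,0)$ and radius $c\sigma$, where $c=1$ or $c=1/(1-\sigma^2)$. It follows that $\xi\ge1-\sigma$ and, by the Cauchy–Schwarz inequality,

$$t\xi-\omega\ge c\big(t-\sigma\sqrt{1+t^2}\big)\qquad(t\ge0). \tag{2.5}$$

Since $\xi>0$ and $\langle v,x^+-s\rangle=\langle v,y-s\rangle\ge0$ by monotonicity, we have (2.1). Expanding $\|g+(x^+-P_Sz)\|^2$ gives (2.2).

Taking $t=\tau_0$ in (2.5) gives $\omega\le\tau_0\xi$. Together with $\xi\ge1-\sigma$, this proves (2.3). Taking $t=T(\chi)$ gives $\omega+\chi\le T(\chi)\xi$, so

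$$d_S(x^+)\le\|x^+-y\|+d_S(y)\le(\omega+\chi)\|v\|/\mu\le T(\chi)\|g\|. \qquad\square$$

Next we define the convergence factor. Fix $\alpha\in\,]0,1[$ and put $a=1-\alpha$. For $\tau>0$, let $b=b(\tau)>a$ be the solution of

$$b^2(b^2-a^2)=4\alpha^2/\tau^2. \tag{2.6}$$

It decreases as $\tau$ increases. Put

$$R=b^2-(1+\alpha)b+2\alpha=(b-a)(b-2\alpha)+2\alpha^2,\qquad \bar R=b^2+(1+\alpha)b+2\alpha .$$

We have $\bar R>2$ because $b>a$, and $R\bar R=4\alpha^2(1+\tau^{-2})$ by (2.6). So $R>0$, and we may define $\rho=\rho(\tau)>0$ by

$$\rho^2=\frac{2\alpha^2}{R}=\frac{\tau^2}{1+\tau^2}\cdot\frac{\bar R}{2}. \tag{2.7}$$

The three numbers

$$1-\rho,\qquad b-2\alpha,\qquad 1-(1+\alpha)(3\alpha-1)\tau^2 \tag{2.8}$$

have the same sign. For the first two, this follows from the second expression for $R$. If $\alpha\le1/3$, the last two are both positive, since $2\alpha\le a<b$. If $\alpha>1/3$, note that the left side of (2.6) equals $4\alpha^2(1+\alpha)(3\alpha-1)$ at $b=2\alpha$.

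Finally, define $\tau_*$ by $b(\tau_*)=1+\sqrt\alpha$. The value $b=1+\alpha$ corresponds to $\tau=\sqrt\alpha/(1+\alpha)$, so

$$\tau_*<\frac{\sqrt\alpha}{1+\alpha}<\frac12 .$$

For $x,X,D\in\mathcal H$, set

$$Q(X,D)=b^2\|X\|^2+2a\langle X,D\rangle+2\|D\|^2,$$

$$\Phi(x,D)=\min_{s\in S}Q(x-s,D)=b^2\,d_S\Big(x+\frac a{b^2}D\Big)^2+\Big(2-\frac{a^2}{b^2}\Big)\|D\|^2 .$$

The function $\Phi$ is convex. Our energy is

$$E(x,D)=\max_{0\le t\le1}\Phi(x,tD)=\max\{\Phi(x,0),\Phi(x,D)\}.$$

Taking the maximum is what will allow the $\alpha_n$ to vary freely. Since $b>a$,

$$\max\{b\,d_S(x),\|D\|\}\le\sqrt{E(x,D)}\le b\,d_S(x)+\sqrt2\,\|D\|. \tag{2.9}$$

The following lemma is the main estimate.

**Lemma 2.2.** *Let $\tau>0$ satisfy $\rho(\tau)<1$. Assume that $S$ is a singleton or that $\tau\ge\tau_*$. If $z=x+D$ and $x^+=z-g$ satisfy (2.1) and (2.4), then*

$$E\big(x^+,\alpha(x^+-x)\big)\le\rho^2E(x,D).$$

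*Proof.* Put $e=x^+-x$, so that $D=e+g$. We must bound both $\Phi(x^+,\alpha e)$ and $\Phi(x^+,0)$.

*Step 1: an identity.* By (2.8), $b>2\alpha$. Hence $2b>a+2\alpha=1+\alpha$, and the constants

$$N=\frac{2b-1-\alpha}{b\tau^2}=\frac{(2b-1-\alpha)\,b\,(b^2-a^2)}{4\alpha^2},\qquad L=\frac{(1+\alpha)b-a^2}{\alpha},\qquad h=\frac{b(b-a)}{2\alpha}$$

are positive. Let $s\in S$ attain the minimum in $\Phi(x,D)$. Put $u=x^+-s$ and $Z=hu-be-g$. Then $\Phi(x,D)=Q(u-e,e+g)$, and

$$Q(u-e,e+g)-\rho^{-2}Q(u,\alpha e)=N\big(\tau^2\|g\|^2-\|u\|^2\big)+L\langle g,u\rangle+\frac{1+\alpha}{b}\|Z\|^2 . \tag{2.10}$$

Indeed, with $\rho^{-2}=R/(2\alpha^2)$, both sides expand to

$$-\frac{b^2(b-a)(b-2\alpha)}{2\alpha^2}\|u\|^2+(1+\alpha)b\|e\|^2+2\|g\|^2-2(1+\alpha)h\langle u,e\rangle+2a\langle u,g\rangle+2(1+\alpha)\langle e,g\rangle .$$

If $S$ is a singleton, then $\|u\|=d_S(x^+)$, and the right side of (2.10) is nonnegative by (2.1) and (2.4). In this case

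$$\Phi(x^+,\alpha e)\le\rho^2\Phi(x,D). \tag{2.11}$$

*Step 2: proof of (2.11) for general $S$ and $\tau\ge\tau_*$.* Now $\|u\|$ may exceed $\tau\|g\|$, so we move the reference point from $s$ towards $P_Sx^+$. Put

$$q=P_Sx^+-s,\qquad\theta=\frac{(2b-1-\alpha)(b-a)}{2b-a},\qquad\eta=\frac{b\theta}{R},\qquad M=\frac{a\theta}{\alpha}.$$

Then $0<\theta<b-a$, which gives $\eta>0$, $M>0$ and $L-M>2b$. Direct expansion yields

$$1-\eta=\frac{2\alpha\big(\alpha-(b-1)^2\big)}{R\,(2b-a)} .$$

Since $1-\alpha<b\le1+\sqrt\alpha$, we have $\eta\le1$. Thus $s+\eta q\in S$, and

$$\Phi(x^+,\alpha e)\le Q(u-\eta q,\alpha e).$$

We claim that

$$\begin{aligned}
\Phi(x,D)-\rho^{-2}Q(u-\eta q,\alpha e)={}&N\big(\tau^2\|g\|^2-\|u-q\|^2\big)+(L-M)\langle g,u\rangle+M\langle g,u-q\rangle\\
&+\frac{1+\alpha}{b}\|Z\|^2-M\langle Z,q\rangle+K\|q\|^2,
\end{aligned} \tag{2.12}$$

where $K=N-\rho^{-2}b^2\eta^2$. The terms free of $q$ agree by (2.10), and the terms in $\|q\|^2$ agree by the definition of $K$. For the linear terms, observe that

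$$\rho^{-2}\eta=\frac{b\theta}{2\alpha^2},\qquad N=\frac{b\theta}{4\alpha^2}\big(2b^2+a(b-a)\big). \tag{2.13}$$

Therefore $2\rho^{-2}\eta\,(b^2u+a\alpha e)=(2N-Mh)u+Mbe$, which proves (2.12).

Since $u-q=x^+-P_Sx^+$, the first three terms on the right of (2.12) are nonnegative by (2.1) and (2.4). By (2.13),

$$K=\frac{b\theta}{4\alpha^2}\big(2b^2(1-\eta)+a(b-a)\big)\ge\frac{ab\theta^2}{4\alpha^2}\ge\frac{bM^2}{4(1+\alpha)} .$$

So the last three terms form a nonnegative quadratic form in $(Z,q)$. This proves (2.11).

*Step 3: the bound on $\Phi(x^+,0)$.* From (2.2), (2.4) and (2.7),

$$\Phi(x^+,0)=b^2d_S(x^+)^2\le\frac{b^2\tau^2}{1+\tau^2}\,d_S(z)^2=\rho^2\,\frac{2b^2}{\bar R}\,d_S(z)^2 .$$

It remains to show that $(2b^2/\bar R)\,d_S(z)^2\le E(x,D)$.

If $b^2\le a$, take $t=b^2/a$ in the definition of $E$. This gives $E(x,D)\ge b^2d_S(z)^2$, which suffices because $\bar R>2$.

Suppose that $b^2>a$. With $Y=X+D$, minimizing over $X$ for fixed $Y$ gives

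$$Q(X,D)=(b^2+2\alpha)\|X\|^2-2(1+\alpha)\langle X,Y\rangle+2\|Y\|^2\ge\frac{2b^2-a^2}{b^2+2\alpha}\|Y\|^2 .$$

Thus it suffices that $(2b^2-a^2)\bar R\ge2b^2(b^2+2\alpha)$, or equivalently that $a^2\bar R\le2(1+\alpha)b^3$. Using $a<b$ and $a<b^2$, we find

$$a^2\bar R=a^2b^2+(1+\alpha)a^2b+2\alpha a^2\le\big(a+(1+\alpha)+2\alpha\big)b^3=2(1+\alpha)b^3 . \qquad\square$$

For the convergence theorem, put

$$\hat\rho(\tau)=\begin{cases}\rho(\tau)&\text{if $S$ is a singleton or }\tau\ge\tau_*,\\ \rho(\tau_*)&\text{otherwise.}\end{cases}$$

In particular, $\hat\rho(\tau)=\rho(\tau)$ for every $S$ when $\tau\ge1/2$.

**Theorem 2.3.** *Let $A$ satisfy (1.5), let $\alpha\in\,]0,1[$, and let $\{x_n\}$ be a run. Put $\Delta=d_S(x_1)+\|x_1-x_0\|$, and assume that*

1. *$\mu_n\le\bar\mu$ for all $n$;*
2. *$0\le\alpha_n\le\alpha$ for all $n$;*
3. *$3\bar\mu\Delta\le(1-\sigma)\delta$, which is no restriction if $\delta=+\infty$.*

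*Suppose that $\alpha\le1/3$, or that $\alpha>1/3$ and (1.6) holds. Let $\tau=T(\kappa\bar\mu)$. Then $\hat\rho=\hat\rho(\tau)<1$, and there is $\bar x\in S$ such that*

$$d_S(x_n)\le\hat\rho^{\,n-1}\Delta\quad(n\ge1),\qquad\|x_n-\bar x\|+\|v_n\|=O(\hat\rho^{\,n}). \tag{2.14}$$

*In particular, (1.4) holds.*

*Proof.* We first check that $\rho(\tau)<1$. For $\alpha\le1/3$ this follows from (2.8). For $\alpha>1/3$, put $t=\big((1+\alpha)(3\alpha-1)\big)^{-1/2}$. By (2.8) and the definition of $T$,

$$\rho(\tau)<1\iff\tau<t\iff\kappa\bar\mu<t-\sigma\sqrt{1+t^2}. \tag{2.15}$$

After division by $t$, the last inequality is (1.6).

Now form $b$, $\rho$ and $E$ with $\tau'=\max\{\tau,\tau_*\}$ in place of $\tau$. Then $b=\min\{b(\tau),1+\sqrt\alpha\}$ lies in $]2\alpha,2[$, so $\rho<1$. Let $E_n=E(x_n,\alpha(x_n-x_{n-1}))$. We prove by induction that

$$\sqrt{E_n}\le b\rho^{n-1}\Delta. \tag{2.16}$$

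For $n=1$ this follows from (2.9) and $b>2\alpha$. If it holds at $n$, then (2.9) gives

$$d_S(z_n)\le d_S(x_n)+\alpha\|x_n-x_{n-1}\|\le(1+b)\rho^{n-1}\Delta .$$

By (2.2) and (2.3),

$$\|v_n\|\le\frac{\bar\mu\,(1+b)}{1-\sigma}\,\rho^{n-1}\Delta. \tag{2.17}$$

This is at most $\delta$ by assumption 3. So (1.5) applies, and Lemma 2.1 shows that step $n$ satisfies (2.4) with $\tau$, hence also with $\tau'$. Lemma 2.2 and assumption 2 now give

$$E_{n+1}\le\rho^2E(x_n,z_n-x_n)\le\rho^2E_n ,$$

which completes the induction.

We have also shown that every step satisfies (2.4) with $\tau$ itself. If $S$ is a singleton, Lemma 2.2 therefore gives (2.16) and (2.17) with $b$, $\rho$ and $E$ formed from $\tau$. Thus in all cases these estimates hold with $\rho=\hat\rho$.

By (2.9) and (2.16), $d_S(x_n)\le\hat\rho^{\,n-1}\Delta$ and $\alpha\|x_n-x_{n-1}\|\le b\hat\rho^{\,n-1}\Delta$. Hence $\{x_n\}$ is a Cauchy sequence, its limit lies in $S$, and (2.14) follows. $\square$

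**Remark 2.4.** If $\sqrt5\,\sigma+2\kappa\bar\mu\le1$, then (1.6) holds for every $\alpha\in\,]1/3,1[$. Under a global error bound, hypothesis (1.4) can then simply be deleted from the theorem of [11].

By (2.7), $\rho(\tau)$ exceeds $\tau/\sqrt{1+\tau^2}$ and tends to it as $\alpha\to0$. For $\sigma=0$ this limit is the classical factor $\kappa\bar\mu/\sqrt{1+\kappa^2\bar\mu^2}$ of [8, 13].

The error bound can be dropped if the upper bound on $\mu_n$ may depend on the current point.

**Theorem 2.5.** *Let $A$ be any maximal monotone operator with $S\ne\emptyset$. Let $\alpha\in\,]0,1[$ and $\sigma\in[0,1[$ satisfy (1.7). Then there exist numbers $\tau>\tau_0$ with $\rho(\tau)<1$. For each of them there is a function $m:\mathcal H\to\,]0,1]$, depending on $A$, such that every run with*

$$0\le\alpha_n\le\alpha,\qquad\mu_n\le m(z_n)$$

*satisfies (2.14) with $\hat\rho=\hat\rho(\tau)<1$ and some $\bar x\in S$.*

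*Proof.* Condition (1.7) is equivalent to $(1+\alpha)(3\alpha-1)\tau_0^2<1$, so the first assertion follows from (2.8).

Fix such a $\tau$ and a point $z\notin S$. We claim that every step from $z$ with sufficiently small $\mu$ satisfies (2.4). Otherwise there are steps from $z$, with data $(y^k,v^k,\mu^k,g^k)$ and $\mu^k\to0$, that violate (2.4). By (2.2), $(1+\tau^2)\|g^k\|^2\le d_S(z)^2$. Then (2.3) gives

$$\|v^k\|\le\frac{\mu^k\,d_S(z)}{1-\sigma}\to0,\qquad\|z-y^k\|^2\le\frac{1+\tau_0^2}{1+\tau^2}\,d_S(z)^2 .$$

A weak cluster point of $\{y^k\}$ thus belongs to $S$ and lies at distance less than $d_S(z)$ from $z$. This contradiction proves the claim.

Choose $m(z)\le1$ according to the claim, and put $m=1$ on $S$. In a run we have $z_n\notin S$, by (2.2) and (2.3). So every step with $\mu_n\le m(z_n)$ satisfies (2.4). Estimates (2.16) and (2.17), with $\bar\mu=1$, follow from Lemma 2.2 as before, and they imply (2.14). $\square$

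## 3. Sharpness Analysis

We identify the Euclidean plane with $\mathbb C$. For $\tau>0$ and $b=b(\tau)$, put

$$\zeta=\frac{2\alpha}{1+\alpha-b+i\sqrt{b^2-a^2}} .$$

The denominator has squared modulus $2R$, so $|\zeta|=\rho(\tau)$. By (2.6),

$$(1+\alpha-2\alpha/\zeta)^2=\big(b-i\sqrt{b^2-a^2}\big)^2=a^2-4i\alpha/\tau ,$$

which rearranges to

$$(1+i/\tau)\,\zeta^2-(1+\alpha)\zeta+\alpha=0. \tag{3.1}$$

**Theorem 3.1.** *Let $\alpha\in\,]0,1[$, $\sigma\in[0,1[$, $\kappa,\bar\mu>0$ and $\tau=T(\kappa\bar\mu)$. The maximal monotone operator $A(y)=iy/\kappa$ on $\mathbb C$ satisfies (1.5) with $\delta=+\infty$. For every $x_0\ne0$, the sequence $x_n=\zeta^nx_0$ is a run with $\alpha_n=\alpha$ and $\mu_n=\bar\mu$, and*

$$|x_n|=\rho(\tau)^n|x_0| .$$

*In particular, if $\alpha>1/3$ and (1.6) fails, this run does not converge.*

*Proof.* Here $S=\{0\}$ and $|y|=\kappa|A(y)|$. Put

$$\xi=1-\frac{\sigma\tau}{\sqrt{1+\tau^2}}>0,\qquad\omega=\frac{\sigma}{\sqrt{1+\tau^2}} .$$

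Then $|1-\xi+i\omega|=\sigma$ and $\tau\xi-\omega=\kappa\bar\mu$.

By (3.1), $z_n=(1+i/\tau)x_{n+1}$. Hence $g_n=z_n-x_{n+1}$ is nonzero and satisfies $z_n=(1-i\tau)g_n$. Take $v_n=\bar\mu g_n/\xi$ and $y_n=-i\kappa v_n$. Then $v_n=A(y_n)$ and

$$\bar\mu(z_n-y_n)=(\xi-i\tau\xi+i\kappa\bar\mu)v_n=(\xi-i\omega)v_n .$$

So (1.2) holds, and the right side of (1.3) equals $z_n-g_n=x_{n+1}$. The last assertion follows from (2.15), since $\zeta$ is not real. $\square$

This example embeds in any $\mathcal H$ of dimension at least two, by extending $A$ by $\kappa^{-1}I$ or by $0$ on the orthogonal complement of a plane. Thus (1.6) is necessary for convergence over the class (1.5). The factor in Theorem 2.3 is optimal for problems with a unique solution, and for general solution sets when $\tau\ge\tau_*$.

Some restriction on $\tau$ is needed when the solution is not unique. If $A$ is extended by $0$ on an additional line, the increments along that line can be $\alpha^n$, whereas $\rho(\tau)\to0$ as $\tau\to0$.

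Theorem 3.1 concerns one special operator. Beyond the curve in (1.7), the errors can destabilize every operator with a bounded solution set, including the identity.

**Theorem 3.2.** *Let $\dim\mathcal H\ge2$, and let $A$ be maximal monotone with $S$ nonempty and bounded. Let $\alpha\in\,]0,1[$, $\sigma\in[0,1[$, and let $m_n:\mathcal H\to\,]0,+\infty[$ be arbitrary functions. Consider runs with $\alpha_n=\alpha$ and $\mu_n\le m_n(z_n)$.*

1. *If $\sigma^2\alpha(2+3\alpha)>1$, then from every $x_0=x_1$ sufficiently far from $S$ there is such a run that is unbounded.*
2. *If $\sigma^2\alpha(2+3\alpha)\ge1$ and $S$ is a singleton, then from every $x_0=x_1\notin S$ there is such a run with $\|x_n-x_{n-1}\|\not\to0$.*

*Proof.* After a translation, $0\in S$. Put $r=\sup_{s\in S}\|s\|$.

On the curve $\sigma^2\alpha(2+3\alpha)=1$ we have $\alpha^2\sigma^2=\alpha/(2+3\alpha)<1/5$. A run for a smaller tolerance is also a run for a larger one. We may therefore decrease $\sigma$, keeping the hypothesis, so that $\alpha\sigma<0.45$.

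Take $\tau=\tau_0$ in (3.1). By (2.8), $\rho=|\zeta|\ge1$, with strict inequality in case 1. Put $t=(1+i/\tau_0)^{-1}$. Then $|t|=\sigma$ and $|1-t|=\sqrt{1-\sigma^2}$, and $tz\perp(1-t)z$ for all $z\in\mathbb C$. The second root $\zeta'$ of (3.1) satisfies

$$\zeta+\zeta'=(1+\alpha)t,\qquad\zeta\zeta'=\alpha t,\qquad|\zeta'|=\alpha\sigma/\rho<0.45. \tag{3.2}$$

*Step 1: a measure of the unstable component.* Define

$$\Psi(x,x')=\sup_\ell|\ell(x)-\zeta'\ell(x')| ,$$

where $\ell$ ranges over the real-linear maps $\mathcal H\to\mathbb C$ of norm at most one. This function is $1$-Lipschitz in $x$, and

$$\big|\Psi(x,x')-\|x\|\big|\le0.45\,\|x'\|. \tag{3.3}$$

Let $V$ be a two-dimensional subspace containing $x$ and $x'$. By the singular value decomposition, every real-linear map $V\to\mathbb C$ of norm at most one is a convex combination of isometries. Hence $V$ can be identified isometrically with $\mathbb C$ so that $\Psi(x,x')=|x-\zeta'x'|$.

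Write $\Psi_n=\Psi(x_n,x_{n-1})$. Put $\gamma_n=\min\{1/10,(\rho-1)/2\}$ in case 1, and $\gamma_n=10^{-n}$ in case 2. Let

$$r_n=\tfrac13\sqrt{1-\sigma^2}\,\gamma_n\Psi_n .$$

We construct a run such that, for all $n\ge1$,

$$\|x_n\|\le2\Psi_n,\qquad r_n>r,\qquad\Psi_{n+1}\ge(\rho-\gamma_n)\Psi_n. \tag{3.4}$$

By (3.3), $\Psi_1\ge0.55\|x_1\|$. So the first two inequalities hold at $n=1$, provided $\|x_1\|$ is large in case 1. In case 2, $r=0$ and any $x_1\neq0$ will do.

*Step 2: the next iterate.* Suppose the first two inequalities of (3.4) hold at $n$. Identify a plane containing $x_n$ and $x_{n-1}$ with $\mathbb C$ as in Step 1. By (3.2),

$$tz_n-\zeta'x_n=\zeta(x_n-\zeta'x_{n-1}). \tag{3.5}$$

Consequently,

$$\Psi(tz_n,x_n)\ge\rho\Psi_n,\qquad\|z_n\|\ge\|tz_n\|\ge(\rho-0.9)\Psi_n\ge\gamma_n\Psi_n. \tag{3.6}$$

In particular, $\|z_n\|\ge\|(1-t)z_n\|\ge3r_n$. Put

$$w=z_n-\Big(1-\frac{r_n}{\|z_n\|}\Big)tz_n,\qquad y_n=J^A_{1/\mu_n}w,\qquad v_n=\mu_n(w-y_n)\in A(y_n).$$

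Since $J^A_{1/\mu}w\to P_Sw$ as $\mu\to0$ and $\|P_Sw\|\le r<r_n$, we can choose $\mu_n\le m_n(z_n)$ so that $\|y_n\|\le r_n$. Then

$$\|v_n+\mu_n(y_n-z_n)\|=\mu_n\|w-z_n\|=\sigma\mu_n(\|z_n\|-r_n)\le\sigma\mu_n\|y_n-z_n\| ,$$

so (1.2) holds. Moreover, $\|v_n/\mu_n-(1-t)z_n\|\le2r_n$, so $v_n\ne0$.

Let $P$ and $P'$ be the orthogonal projections onto the real lines spanned by $v_n$ and $(1-t)z_n$. The norm of $P-P'$ is the sine of the angle between these lines, which is at most $2r_n/\|(1-t)z_n\|$. Since $x_{n+1}=z_n-P(z_n-y_n)$ and $tz_n=z_n-P'z_n$, we obtain

$$\|x_{n+1}-tz_n\|\le r_n+\frac{2r_n}{\sqrt{1-\sigma^2}}\le\gamma_n\Psi_n .$$

With (3.6), this gives $\Psi_{n+1}\ge(\rho-\gamma_n)\Psi_n\ge0.9\,\Psi_n$. By (3.3),

$$\|x_{n+1}\|\le\Psi_{n+1}+0.9\,\Psi_n\le2\Psi_{n+1}.$$

Finally, $r_{n+1}\ge r_n>r$ in case 1, and $r_{n+1}>0=r$ in case 2. This establishes (3.4).

*Step 3: conclusion.* In case 1, $\Psi_n$ grows geometrically, so the run is unbounded by (3.3).

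In case 2, $\Psi_n\ge\Psi_1\prod_{k\ge1}(1-10^{-k})>0$, so $\inf_n\|z_n\|>0$ by (3.6). By (2.3),

$$\|x_{n+1}-z_n\|\ge\sqrt{1-\sigma^2}\,\|z_n-y_n\|\ge\tfrac23\sqrt{1-\sigma^2}\,\|z_n\| .$$

As $x_{n+1}-z_n=(x_{n+1}-x_n)-\alpha(x_n-x_{n-1})$, the increments cannot tend to zero. $\square$

Theorems 2.5 and 3.2 together give a criterion that does not depend on the operator.

**Corollary 3.3.** *Let $\dim\mathcal H\ge2$, let $A$ be maximal monotone with exactly one zero, and let $\alpha\in\,]0,1[$ and $\sigma\in[0,1[$. The following are equivalent.*

1. *$\sigma^2\alpha(2+3\alpha)<1$.*
2. *For some $m:\mathcal H\to\,]0,+\infty[$, every run with $0\le\alpha_n\le\alpha$ and $\mu_n\le m(z_n)$ satisfies (1.4).*
3. *For some $m:\mathcal H\to\,]0,+\infty[$, every such run converges strongly to the zero of $A$.*

## 4. Conclusion

Beyond $\alpha=1/3$, the inertia and the error tolerance of the hybrid method can no longer be chosen independently. Under a global error bound, their exact trade-off is (1.6), and neither multiple solutions nor oscillating inertial parameters make this region smaller.

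For sufficiently small regularization, a tolerance $\sigma\le1/\sqrt5$ permits every $\alpha<1$. A larger tolerance permits

$$\alpha<\tfrac13\big(\sqrt{1+3/\sigma^2}-1\big),$$

a bound that is about $0.87$ at $\sigma=1/2$ and tends to $1/3$ as $\sigma\to1$. In dimension at least two, no operator with a nonempty bounded solution set tolerates inertia above this bound from all starting points.

One case remains open. When the solution is not unique and $T(\kappa\bar\mu)<\tau_*$, we have proved linear convergence with factor $\rho(\tau_*)$, but we have not determined the optimal factor.
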